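\documentclass[12pt,a4paper]{article}
\usepackage{amsmath,amsthm,amssymb}

\newcommand{\eps}{\varepsilon}
\newcommand{\ph}{\varphi}
\newcommand{\rset}{\mathbb{R}}
\newcommand{\Exp}{\mathbb{E}}
\newcommand{\Pb}{\mathbb{P}}
\newcommand{\X}{\mathbf{X}}
\newcommand{\x}{\mathbf{x}}
\newcommand{\dn}{^{\downarrow}}
\newcommand{\ip}[2]{\langle #1,#2\rangle}
\newcommand{\sign}{\operatorname{sign}}
\newcommand{\CA}{\mathcal{A}}
\newcommand{\CC}{\mathcal{C}}
\newcommand{\CM}{\mathcal{M}}
\newcommand{\CN}{\mathcal{N}}
\newtheorem{theorem}{Theorem}
\newtheorem{proposition}{Proposition}
\newtheorem{corollary}{Corollary}
\newtheorem{lemma}{Lemma}

\begin{document}

\begin{center}
{\bf The concomitant scale and the price of convexity in robust regression}
\end{center}
\begin{center}
Claude\\
Autonomous unpublished manuscript
\end{center}

{\bf Abstract.}
Huber's criterion with concomitant scale produces a robust, scale equivariant regression estimator from a single convex program. We determine exactly how much robustness and efficiency any such program can combine. We allow every convex criterion that treats the residuals symmetrically, with any number of concomitant parameters, no smoothness, and arbitrary dependence on the sample size. For every limiting design and every regular symmetric error density, we find the largest efficiency compatible with a given breakdown point, and linear programs that approach it. Under Gaussian errors, full efficiency is possible up to the breakdown point $0.2965$ in the location model and $0.1240$ with Gaussian covariates, and not beyond. Past these values the optimal score has Huber's shape for small residuals and the reversed (BerHu) shape for large ones. The proof shows that every root-$n$-consistent estimator of the class is asymptotically a signed-rank estimator with random scores. It follows that none is efficient for two different error shapes. Combined with the adaptive BerHu penalty, the new criteria have the oracle properties and a grouping effect.

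\section{Introduction}

A robust regression method has to decide which residuals are large, and so it needs a scale. Huber \cite{Hub81} observed that the scale can be fitted together with the coefficients by minimizing one jointly convex criterion. There is then no preliminary fit and no spurious local minimum, and a convex penalty can be added at will. Owen \cite{Owe07} used this device with the BerHu penalty. Lambert-Lacroix and Zwald \cite{LZ11,LZ12} proved oracle properties for its combination with the adaptive lasso and the adaptive BerHu penalty. Other jointly convex criteria have since been studied, see \cite{CM20} and, for mean estimation, \cite{FS26}.

This convenience has a cost. In the location model, Huber's concomitant estimator tuned to 95\% Gaussian efficiency has breakdown point $0.28$, and its breakdown point tends to zero as its efficiency tends to one \cite[Chapter 6]{Hub81}. Procedures with several stages or a nonconvex loss face no such conflict \cite{Yoh87,GY02}. One would like to know whether the fault lies with Huber's function or with convexity, and which convex criterion should be used.

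Earlier answers concern particular families. Rank estimators also minimize convex criteria \cite{Jae72,Hos94}. In the location model the normal scores estimator is fully efficient with breakdown point $0.239$, and the Hodges--Lehmann estimator has efficiency $0.955$ with breakdown point $0.293$ \cite[Chapter 3]{Hub81}. H\"ossjer \cite{Hos92} solved the efficiency--breakdown problem for the nonconvex family of S-estimators. For fixed designs, the breakdown point of least absolute deviations (LAD) and of related M-estimators is studied in \cite{HJKP90,MM99}, and the LAD threshold for Gaussian covariates is found in \cite{DMT07}. Feng, Kao, Xu and Samworth \cite{FKXS24} find the most efficient convex loss, with no breakdown constraint, by projecting the Fisher score on a monotone cone. Our formula has the same form with a smaller cone. Trade-offs between variance and local sensitivity are treated in \cite{JYGS26}.

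In this paper we solve the problem over all symmetric convex criteria that give scale equivariant estimators. There are three ingredients. The first is a finite-sample inequality that a positive breakdown point imposes on the gradient of the criterion at uncontaminated data. The second is an asymptotic expansion that holds for an arbitrary sequence of criteria, with no assumption on their curvature. The third is a criterion with one concomitant scale which shows that the inequality is the only obstruction. As in \cite{LZ12}, the number of covariates is fixed and the outliers lie in the response.

Section~2 defines the criteria and states the finite-sample inequality. Section~3 contains the main results. It also extends the grouping inequality of \cite{LZ12} to Huber's loss, a question left open there. Section~4 computes the optimum for Gaussian errors. The proofs are in the Appendix.

\section{Convex criteria with concomitant}

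\subsection{The criteria}

We work with the model
\begin{equation}\label{model}
y_i=\x_i^T\beta^*+\sigma e_i,\qquad i=1,\dots,n,
\end{equation}
where $\sigma>0$ is unknown and the $n\times p$ matrix $\X$ with rows $\x_i^T$ is deterministic and of rank $p$. An intercept, if any, is one of the covariates. The criterion used in \cite{LZ12} is
\begin{equation}\label{huber}
{\cal L}_{\cal H}(r,s)=ns+s\sum_{i=1}^n{\cal H}_M(r_i/s),\qquad r=y-\X\beta,
\end{equation}
where ${\cal H}_M(x)=x^2$ for $|x|\le M$ and ${\cal H}_M(x)=2M|x|-M^2$ otherwise.

More generally, let ${\cal L}(r,s)$ be jointly convex in the residuals and in a concomitant parameter $s$ of any dimension. The estimator $\hat\beta$ minimizes $\Gamma(y-\X\beta)$, where $\Gamma(r)=\inf_s{\cal L}(r,s)$. We suppose that $\Gamma$ is finite and not constant, and that it is {\it symmetric}, that is, invariant under permutations and sign changes of the coordinates.

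\begin{proposition}\label{prop}
Let $n\ge2$. Suppose that, for every design, multiplying $y$ by $c>0$ multiplies the set of minimizers by $c$. Then $\Gamma$ is a strictly increasing function of a symmetric norm $D$ on $\rset^n$.
\end{proposition}

From now on a {\it criterion} is therefore a symmetric norm $D$, and $\hat\beta$ is any measurable minimizer of $D(y-\X\beta)$. This covers \eqref{huber}, the $\ell_q$ losses and the signed-rank criteria with monotone scores. It does not cover leverage weights, asymmetric losses or unsigned rank dispersions.

We write $|\cdot|$ for the Euclidean norm, and $\ip{\cdot}{\cdot}$ and $\|\cdot\|$ for the scalar product and norm of $L^2(0,1)$. A vector $g\in\rset^n$ is identified with the step function $z\mapsto g_{\lceil nz\rceil}$, and $g\dn$ is the decreasing rearrangement of its absolute value. Let $\CM$ be the cone of nonnegative nonincreasing functions in $L^2(0,1)$.

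For almost every $r$, the $|r_i|$ are positive and distinct and $D$ is differentiable at $r$. We call such an $r$ {\it regular}. Let $R_i$ be the rank of $|r_i|$, the largest having rank one. By symmetry,
$$
\frac{\partial D}{\partial r_i}(r)=\frac{D(r)}{n}\,\sign(r_i)\,\ph_r(R_i/n)
$$
for a step function $\ph_r\in\CM$ that depends only on $r\dn$. We call $\ph_r$ the {\it score} of $D$ at $r$. The dual ball of $D$ is symmetric and contains the gradient, so
\begin{equation}\label{support}
\ip{\ph_r}{r\dn}=1,\qquad D(g)\ge D(r)\ip{\ph_r}{g\dn}\quad\text{for all }g\in\rset^n.
\end{equation}

\subsection{Robust estimation}

We say that $D$ {\it resists $m$ outliers} if, for some $y$ and some choice of minimizers, $\hat\beta(y')$ stays bounded when $y'$ ranges over the vectors that differ from $y$ in at most $m$ coordinates. This is the weakest form of the fixed-design breakdown requirement of \cite{HJKP90,MM99}. The criteria constructed below satisfy it for every $y$ and every choice of minimizers.

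\subsection{Convexity restricts the score}

Breakdown concerns the behaviour of $D$ near sparse vectors, whereas efficiency concerns its behaviour near a typical error vector. Convexity links the two.

\begin{theorem}\label{th:finite}
Suppose that $D$ resists $m$ outliers, $1\le m<n$, and put $\eps=m/n$. Let $r$ be regular, $u=r\dn$ and $\ph=\ph_r$. Then there is $\kappa\ge0$ such that
\begin{equation}\label{key}
\int_0^\eps(\ph\vee\kappa)(u+h)\ \le\ \int_0^1\ph u+\kappa\max_{\eps\le z\le1}\int_\eps^z(h-u)
\end{equation}
for all $h=(\X b)\dn$, $b\in\rset^p$.
\end{theorem}

The mechanism is simple in the location model. Replace the $n-m$ smallest entries of $u$ by their mean $\mu$. This cannot increase $D$. Up to signs, the new vector is a shift of $v=(u_1+\mu,\dots,u_m+\mu,0,\dots,0)$, and a resistant criterion cannot prefer a shift of $v$ to $v$. Hence $D(v)\le D(u)$, and \eqref{support} gives $\mu\int_0^\eps\ph\le\int_\eps^1\ph u$.

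Letting $|b|\to\infty$ in \eqref{key} gives $\kappa>0$ and $\int_0^\eps h\le\int_\eps^1h$. Up to the case of equality, this is the condition under which LAD resists $m$ outliers. Thus LAD has the largest limiting breakdown point in the class.

\section{Efficiency Properties}

We let $n\to\infty$ with $p$ fixed. The assumptions on the design are the following.
\begin{description}
\item[(D1)] The empirical law of $\x_1,\dots,\x_n$ converges weakly to the law of a random vector $\x$.
\item[(D2)] $\X^T\X/n\to V=\Exp[\x\x^T]$, and $V$ is positive definite.
\end{description}
Let $h_b\in\CM$ be the decreasing quantile function of $|\x^Tb|$. Together, {\bf(D1)} and {\bf(D2)} give convergence in the quadratic Wasserstein distance, and so
\begin{equation}\label{design}
\max_i|\x_i|/\sqrt n\to0,\qquad \sup_{|b|=1}\|(\X b)\dn-h_b\|\to0 .
\end{equation}
The assumptions on the errors are the following.
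\begin{description}
\item[(N1)] The $e_i$ are independent, with a common even positive density $f$ and finite variance.
\item[(N2)] $f$ is absolutely continuous and $I_f=\Exp[\ell(e_1)^2]<\infty$, where $\ell=-f'/f$.
\end{description}
These four assumptions are in force in the rest of the paper. Define $Q$ by $\Pb[|e_1|>Q(z)]=z$ and put $J=\ell\circ Q$. Then
\begin{equation}\label{J}
\|J\|^2=I_f,\qquad \int_0^zJ=2f(Q(z))>0 .
\end{equation}
By integration over level sets, $\ip{\ph}{J}>0$ for every nonzero $\ph\in\CM$. We put
$$I(\ph)=\ip{\ph}{J}^2/\|\ph\|^2 .$$

The next theorem reduces every criterion to a signed-rank criterion. No relation is assumed between the norms $D_n$ for different $n$.

\begin{theorem}\label{th:rank}
Let $(D_n)$ be any sequence of criteria. Let $\hat\ph_n$ be the score of $D_n$ at $e=(e_1,\dots,e_n)$, and let $R_i$ be the rank of $|e_i|$. Then $\sqrt n(\hat\beta-\beta^*)=O_P(1)$ if and only if $\|\hat\ph_n\|=O_P(1)$. In that case
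$$
\sqrt n(\hat\beta-\beta^*)=\frac{\sigma V^{-1}}{\ip{\hat\ph_n}{J}}\,\frac1{\sqrt n}\sum_{i=1}^n\x_i\sign(e_i)\hat\ph_n(R_i/n)+o_P(1).
$$
\end{theorem}

The score $\hat\ph_n$ may remain random in the limit, but it is independent of the signs and of the ranks.

We can now describe the optimal trade-off. The limiting breakdown point of LAD is
$$
\eps_1=\sup\Big\{\eps:\ \int_0^\eps h_b<\int_\eps^1h_b\ \text{ for all }b\ne0\Big\}.
$$
For $0<\eps\le\eps_1$, let $\CC_\eps$ be the set of $\ph\in\CM$ for which there is $\kappa\ge0$ such that \eqref{key} holds with $u=Q$ and $h=h_b$ for all $b\in\rset^p$. This is a convex cone containing the nonnegative constants. Put
\begin{equation}\label{frontier}
I_\eps=\sup\{I(\ph):\ \ph\in\CC_\eps,\ \ph\ne0\}.
\end{equation}

\begin{theorem}\label{th:main}
(i) Let $0<\eps\le\eps_1$, and suppose that $D_n$ resists $\lfloor\eps n\rfloor$ outliers for all large $n$. Then
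$$
\liminf_n\ \Exp|\X(\hat\beta-\beta^*)|^2\ge\sigma^2p/I_\eps .
$$
If $\hat\beta$ is root-$n$-consistent and $G\sim\CN_p(0,\sigma^2V^{-1}/I_\eps)$, then for all $c\ne0$ and $x>0$
\begin{equation}\label{conc}
\limsup_n\ \Pb\big[\sqrt n\,|c^T(\hat\beta-\beta^*)|\le x\big]\le\Pb\big[|c^TG|\le x\big].
\end{equation}

(ii) Let $0<\eps<\eps_1$ and $I<I_\eps$. There are criteria $D_n$, with one concomitant scale and computable by linear programming, such that
$$
\sqrt n(\hat\beta-\beta^*)\longrightarrow_d\CN_p(0,\sigma^2V^{-1}/I')\quad\text{for some }I'>I .
$$
Moreover there is a constant $C$ such that, for large $n$, for all $y$ and $\beta$, and for all $y'$ differing from $y$ in at most $\eps n$ coordinates, every minimizer satisfies
\begin{equation}\label{bias}
|\hat\beta(y')-\beta|\le\frac Cn\sum_{i=1}^n|y_i-\x_i^T\beta| .
\end{equation}
\end{theorem}

Thus $I_\eps/I_f$ is the exact supremum of the efficiencies available at breakdown point $\eps$. Convexity has a second cost. Symmetric location can be estimated efficiently without knowing $f$ \cite{Sto75}, and one might hope to achieve this with concomitant shape parameters. This is impossible, even with no robustness requirement.

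\begin{corollary}\label{cor}
Let $f_1$ and $f_2$ satisfy {\bf(N1)} and {\bf(N2)}. Suppose that one sequence of criteria gives $\sqrt n(\hat\beta-\beta^*)\to_d\CN_p(0,\sigma^2V^{-1}/I_{f_k})$ under $f_k$, for $k=1,2$. Then $f_1$ and $f_2$ differ only by a change of scale.
\end{corollary}

We finally return to the adaptive BerHu penalty of \cite{LZ12},
$$
P^{adb}(\beta,\tau)=\tau\sum_j\big(1/\hat w_j+\hat w_j{\cal B}_L(\beta_j/\tau)\big),
$$
extended to $\tau=0$ by lower semicontinuity. Here $0<\hat w_j<\infty$, and ${\cal B}_L(x)$ equals $|x|$ for $|x|\le L$ and $(x^2+L^2)/(2L)$ otherwise. Let $\CA=\{j:\beta_j^*\ne0\}$. An intercept is left out of the penalty and counted in $\CA$. We write $X_j$ for the $j$th column of $\X$.

\begin{theorem}\label{th:berhu}
Let $D_n$ be the criteria constructed for Theorem~\ref{th:main}(ii), let $\lambda_n>0$, and let $(\hat\beta,\hat\tau)$ minimize $nD_n(y-\X\beta)+\lambda_nP^{adb}(\beta,\tau)$.
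\begin{itemize}
\item Robustness: whatever the weights, \eqref{bias} holds with $\beta=0$.
\item Oracle properties: let $\hat w_j=|\tilde\beta_j|^{-\gamma}$ with $\gamma>0$ and $\tilde\beta$ root-$n$-consistent. If $\lambda_n/\sqrt n\to0$ and $\lambda_nn^{(\gamma-1)/2}\to\infty$, then the support of $\hat\beta$ is $\CA$ with probability tending to one, and $\sqrt n(\hat\beta_\CA-\beta^*_\CA)\to_d\CN(0,\sigma^2(V_{\CA\CA})^{-1}/I')$.
\item Grouping effect: there is a constant $K$ such that, if $\hat\tau>0$ and $c_j=\min(1,|\hat\beta_j|/(L\hat\tau))$, any two penalized coefficients satisfy
$$
|\hat w_i\hat\beta_i-\hat w_j\hat\beta_j|\le\frac{KL\hat\tau\sqrt n}{\lambda_n}\,|c_iX_i-c_jX_j| .
$$
The same bound holds with $K=2$ when the loss is Huber's criterion \eqref{huber}.
\end{itemize}
\end{theorem}

\section{Some numerical values}

In this section the errors are standard Gaussian, so that $J=Q$ and $I_\eps$ is the efficiency itself. We consider two designs.
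\begin{itemize}
\item Model 1: {\it location}. Here $\x_i=1$. We put $\mu=(1-\eps)^{-1}\int_\eps^1Q$ and $H(x)=\mu$.
\item Model 2: {\it Gaussian covariates}. Here $\x$ is a nondegenerate centered Gaussian vector, with or without an added intercept. We put $H(x)=x$.
\end{itemize}
In both models let $g=-H\circ Q$ on $(0,\eps)$ and $g=Q$ on $(\eps,1)$.

\begin{theorem}\label{th:gauss}
In both models $\CC_\eps=\{\ph\in\CM:\ip{\ph}{g}\ge0\}$. We have $I_\eps=1$ if and only if $\eps\le\eps_0$, where $\eps_0$ is the unique root in $(0,1)$ of $\ip{Q}{g}=0$. We have $I_{\eps_1}=2/\pi$. The thresholds are
$$
\text{Model 1: }\ \eps_0\approx0.2965,\ \ \eps_1=1/2;\qquad
\text{Model 2: }\ \eps_0\approx0.1240,\ \ \eps_1\approx0.2390 .
$$
For $\eps_0<\eps<\eps_1$, the supremum \eqref{frontier} is attained at $\ph=\Psi\circ Q$, where
\begin{equation}\label{score}
\Psi(x)=\min\big\{(1+\lambda)x,\ \max(c,\ x-\lambda H(x))\big\},\qquad x\ge0 .
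\end{equation}
The constants $\lambda,c>0$ satisfy $\ip{\ph}{g}=0$ and $\int_0^1\ph=\int_0^1(Q+\lambda g)$, and $I_\eps=\ip{\ph}{Q}$.
\end{theorem}

The score \eqref{score} is linear and then constant, like Huber's score. It then becomes linear again, like the BerHu score, except in Model~2 when $\lambda\ge1$.

Table~\ref{tab} gives rounded values of these formulas. For comparison, the criterion \eqref{huber} with $M>1$ has breakdown point $1/(1+M^2)$ in Model~1. Its efficiency is $\Pb[|e_1|\le k]^2/\Exp[e_1^2\wedge k^2]$, where $k^2=M^2\Exp[e_1^2\wedge k^2]$ \cite[Chapter 6]{Hub81}.

\begin{table}[ht]
\caption{Gaussian efficiency at a given breakdown point.}\label{tab}
\begin{center}
\begin{tabular}{lccccc}
\hline
{\bf Model 1}, $\eps$&0.30&0.35&0.40&0.45&$\eps_1$\\
Optimum $I_\eps$&1.000&0.985&0.940&0.853&0.637\\
Huber with concomitant&0.938&0.893&0.832&0.748&0.637\\ \hline
{\bf Model 2}, $\eps$&$\eps_0$&0.15&0.20&0.22&$\eps_1$\\
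Optimum $I_\eps$&1&0.986&0.887&0.819&0.637\\ \hline
\end{tabular}
\end{center}
\end{table}

For $\eps<\eps_0$, full efficiency is attained exactly. In Model~2 the normal scores criterion $\ip{Q}{r\dn}$ suffices. In Model~1 one can take
\begin{equation}\label{two}
D(r)=\max\Big\{\int_0^1Qr\dn,\ \int_0^\eps Qr\dn+k\int_\eps^1r\dn\Big\},\qquad
\frac{\int_0^\eps Q}{1-\eps}<k<\frac{\int_\eps^1Q^2}{\int_\eps^1Q}.
\end{equation}
The first term is active on clean data and the second one controls gross outliers. For $\eps$ close to $\eps_0$, this estimator is asymptotically equivalent to the sample mean and has a larger breakdown point than the Hodges--Lehmann estimator.

\section{Appendix}

\subsection{Proof of Proposition~\ref{prop}}

The function $\Gamma$ is convex and minimal at $0$. The common recession cone of its sublevel sets is symmetric, so it is $\{0\}$ or $\rset^n$. Since $\Gamma$ is not constant, the sublevel sets are bounded. For $y=0$ the minimizers form a bounded cone, whatever the design. Hence $\Gamma(r)>\Gamma(0)$ for $r\ne0$, and $\Gamma$ increases strictly along rays.

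For $\lambda>\Gamma(0)$ let $\pi_\lambda$ be the support function of $\{\Gamma\le\lambda\}$. For $\psi\ne0$, the face $\partial\pi_\lambda(\psi)$ is the set of minimizers of $\Gamma$ on the hyperplane $\{r:\psi^Tr=\pi_\lambda(\psi)\}$. Equivariance for a design with column space $\psi^\perp$ shows that $\partial\pi_\lambda(\psi)/\pi_\lambda(\psi)$ does not depend on $\lambda$. The locally Lipschitz function $\log\pi_\lambda-\log\pi_{\lambda'}$ thus has zero gradient almost everywhere on the connected set $\rset^n\setminus\{0\}$, and is constant. So the sublevel sets are dilates of one another. Take for $D$ the gauge of one of them. $\blacksquare$

\subsection{Proof of Theorem~\ref{th:finite}}

{\bf Step 1.} If $v$ has at most $m$ nonzero coordinates, then
\begin{equation}\label{null}
D(v+\X b)\ge D(v)\quad\text{for all }b .
\end{equation}
Indeed, the minimizers $\beta_\lambda=\hat\beta(y+\lambda v)$ are bounded and satisfy $D(y+\lambda v-\X\beta_\lambda)\le D(y+\lambda v+\lambda\X b)$. Divide by $\lambda$ and let $\lambda\to\infty$.

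{\bf Step 2.} Normalize $D$ so that $D(u)=n=\sum_j\ph_ju_j$. Put $\Delta(h)=\max_{m\le k\le n}\sum_{m<j\le k}(h_j-u_j)\ge0$. Let $\cal T$ be the set of vectors $\psi_1\ge\dots\ge\psi_m\ge0$ such that
$$
\sum_{j\le m}\psi_j(u_j+h_j)\le n+\psi_m\Delta(h)\quad\text{for all }h=(\X b)\dn .
$$
This set is closed and convex, and $b=0$ shows that it is bounded.

Let $v_1>\dots>v_m>0$ be a point where $v\mapsto D(v,0)$ is differentiable on $\rset^m$, and let $\psi$ be the gradient. We show that $\psi\in\cal T$. Fix $h=(\X b)\dn$. By \eqref{null} and symmetry, the derivative of $D$ at $(v,0)$ in the direction $(-h_1,\dots,-h_m,h_{m+1},\dots,h_n)$ is nonnegative. So some subgradient $(\psi,\chi)$ of $D$ at $(v,0)$ satisfies
$$\sum_{j\le m}\psi_jh_j\le\sum_{j>m}\chi_jh_j .$$
This subgradient maximizes the scalar product with $(v,0)$ over the symmetric dual ball. Hence $\psi_1\ge\dots\ge\psi_m\ge\max_j|\chi_j|$. We may replace $\chi$ by $\chi\dn$, which preserves both the inequality and membership in the dual ball. Summation by parts then gives
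$$
\sum_{j\le m}\psi_j(u_j+h_j)\le(\psi,\chi)^Tu+\sum_{j>m}\chi_j(h_j-u_j)\le D(u)+\psi_m\Delta(h).
$$

{\bf Step 3.} For such $v$, \eqref{support} gives
$$\sum_{j\le m}\ph_jv_j\le D(v,0)=\psi^Tv\le\max_{\psi'\in\cal T}\psi'^Tv .$$
By density, the inequality between the outer terms holds on the compact convex set $\{1\ge v_1\ge\dots\ge v_m\ge0\}$. The minimax theorem provides one $\psi\in\cal T$ with $\sum_{j\le k}\ph_j\le\sum_{j\le k}\psi_j$ for all $k\le m$.

Put $\kappa=\psi_m$. The sequence $\ph_j\vee\kappa$ equals $\ph_j$ up to some index and equals $\kappa\le\psi_j$ afterwards. So its partial sums up to $m$ are also at most those of $\psi$. Since $u+h$ is nonnegative and nonincreasing,
$$\sum_{j\le m}(\ph_j\vee\kappa)(u_j+h_j)\le\sum_{j\le m}\psi_j(u_j+h_j)\le n+\kappa\Delta(h).$$
Dividing by $n$ gives \eqref{key}. $\blacksquare$

\subsection{Proof of Theorem~\ref{th:rank}}\label{ap:rank}

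By equivariance we take $\beta^*=0$ and $\sigma=1$. Put $\hat t=\sqrt n\hat\beta$. For regular $r$ and $t\in\rset^p$, define
$$
S(r)=\|\ph_r\|,\qquad a(r)=\ip{\ph_r}{J},\qquad Z(r)=\frac1{\sqrt n}\sum_i\x_i\sign(r_i)\ph_r(R_i/n),
$$
$$
U(r,t)=n\,\frac{D_n(r-\X t/\sqrt n)-D_n(r)}{D_n(r)},\qquad U_0(r,t)=-t^TZ(r)+\frac{a(r)}2\,t^TVt .
$$
We omit the argument of $S$, $a$ and $Z$ when it is $e$. Given $e\dn$, the ranks are uniform and the signs are independent and fair. Therefore
\begin{equation}\label{Z2}
\Exp\big[|Z|^2\mid e\dn\big]=S^2\operatorname{tr}(\X^T\X/n).
\end{equation}
The proof uses Lemmas~\ref{lem:shift} and~\ref{lem:lower} of Section~\ref{ap:tech}. All the arguments are also valid along subsequences.

{\bf Step 1.} Suppose that $S$ is not tight. Along a subsequence, $\Pb[S\ge K_n]\ge\pi>0$ with $K_n\to\infty$. Chebyshev's sum inequality and \eqref{support} give $\int\hat\ph_n\le1/\int e\dn=O_P(1)$. For every $A>0$,
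$$|a|\le A\int\hat\ph_n+S\,\|J1_{|J|>A}\| .$$
So $a=o_P(S)$ on the event $\{S\ge K_n\}$.

Fix a unit vector $\omega$. There is $c_0>0$ such that, for large $n$, at least $c_0n$ indices satisfy $|\omega^T\x_i|\ge c_0$. Given $e\dn$, the share of $\sum_i\hat\ph_n(R_i/n)^2$ carried by these indices has mean at least $c_0$. It is therefore at least $c_0/2$ with probability at least $c_0/2$. In that case the variance of $\omega^TZ$ over the signs is at least $c_0^3S^2/2$. The Paley--Zygmund inequality for sums of signs, symmetry and \eqref{Z2} now give a constant $c>0$ such that
$$
\Pb\big[\omega^TZ\ge2cS,\ |Z|\le S/(2c)\mid e\dn\big]\ge c .
$$
Let $t=\rho\omega$ with $\rho>0$ fixed, and let $e'=e-\X t/\sqrt n$. By Lemma~\ref{lem:shift}, with probability at least $c\pi-o(1)$ we have $\omega^TZ(e')\ge c^2|Z(e')|>0$. The gradient of the convex function $U(e,\cdot)$ at $t$ is a negative multiple of $Z(e')$. Hence $Z(e')^T(\hat t-t)\ge0$, and $|\hat t|\ge c^2\rho$ on that event. Since $\rho$ is arbitrary, $\hat t$ is not tight.

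{\bf Step 2.} Suppose now that $S$ is tight. Then so are $a$ and $Z$. Fix $t$ and put $e'=e-\X t/\sqrt n$. We show that
\begin{equation}\label{expansion}
U(e,t)=U_0(e,t)+o_P(1),
\end{equation}
by enclosing $U(e,t)$ between two variables that have asymptotically the same law. Let $\xi_n=U_0(e,t)$ and $\xi_n'=-U_0(e',-t)$. The law of $e'$ is contiguous to that of $e$, so both sequences are tight. Lemma~\ref{lem:lower} and contiguity give
$$
U(e,t)\ge\xi_n-o_P(1),\qquad U(e',-t)\ge-\xi_n'-o_P(1).
$$
We have $U(e,t)=-U(e',-t)D_n(e')/D_n(e)$. The ratio $D_n(e')/D_n(e)$ tends to one in probability. Indeed, with $\mathbf 1=(1,\dots,1)$, symmetry gives
$$
|D_n(e')-D_n(e)|\le D_n(\mathbf 1)\max_i\frac{|\x_i^Tt|}{\sqrt n},\qquad D_n(e)\ge D_n(\mathbf 1)\int e\dn .
$$
Consequently
$$\xi_n-o_P(1)\le U(e,t)\le\xi_n'+o_P(1).$$
In the coupling of Lemma~\ref{lem:shift},
$$
\xi_n'=-t^TZ(\tilde e)+a(\tilde e)t^TVt-\tfrac12a(\tilde e)t^TVt+o_P(1)=U_0(\tilde e,t)+o_P(1).
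$$
Thus the bounded variable $\arctan\xi_n'-\arctan\xi_n$ has mean tending to zero. Its negative part tends to zero in probability, so the variable tends to zero in $L^1$. By tightness, $\xi_n'-\xi_n=o_P(1)$. This proves \eqref{expansion}.

{\bf Step 3.} For each $K$, the set $\{\ph\in\CM:\|\ph\|\le K,\ \ip{\ph}{Q}\ge1/2\}$ is weakly compact, and $\ip{\cdot}{J}$ is positive on it. By \eqref{support} and \eqref{order} below, $\ip{\hat\ph_n}{Q}\to1$ in probability. Hence $1/a=O_P(1)$.

We use the following result of \cite{HP93}. If convex random functions equal $\frac12t^TVt-t^TW_n+o_P(1)$ for each $t$, with $W_n=O_P(1)$, then the remainder is uniformly $o_P(1)$ on compact sets and their minimizers equal $V^{-1}W_n+o_P(1)$. Applied to $U(e,\cdot)/a$, it gives $\hat t=V^{-1}Z/a+o_P(1)$. In particular $\hat t$ is tight. $\blacksquare$

\subsection{Proof of Theorem~\ref{th:main}}\label{ap:main}

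We keep the preceding notation, with $\beta^*=0$ and $\sigma=1$. Steps 1 and 2 prove (i), and Steps 3 to 5 prove (ii).

{\bf Step 1.} Call $\ph$ a {\it limit score} if, along a subsequence, there are regular vectors $u_n=u_n\dn$ with $\|u_n-Q\|\to0$ whose scores are bounded in $L^2$ and converge to $\ph$ almost everywhere. The scores then also converge weakly, and $\ip{\ph}{Q}=1$. Let $I^*$ be the supremum of $I(\ph)$ over the limit scores. We claim that, if $\hat t$ is tight, then \eqref{conc} holds with $I^*$ in place of $I_\eps$.

Fix $x'>x$ and $\eta\in(0,1)$, and put $\omega=V^{-1}c$. By Theorem~\ref{th:rank} and \eqref{order}, there are $K$ and $\gamma_n\to0$ such that, for large $n$, the set
$$E_n=\{u=u\dn\text{ regular}:\ S(u)\le K,\ \|u-Q\|\le\gamma_n\}$$
contains $e\dn$ with probability at least $1-\eta$. The expansion of Theorem~\ref{th:rank} gives
$$
\Pb[|c^T\hat t|\le x]\le\eta+o(1)+\sup_{u\in E_n}\Pb\big[|\omega^TZ|\le x'a(u)\mid e\dn=u\big].
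$$
Choose a subsequence and points $u_n\in E_n$ that realize the upper limit of the last term. By Helly's theorem we may assume that their scores converge to a limit score $\ph$. Then $a(u_n)\to\ip{\ph}{J}$.

For small $\delta>0$, split $\omega^TZ$ into the terms with $R_i>\delta n$ and the others. Given the ranks, the two parts are independent. In the first part the scores are at most $K/\sqrt\delta$, so its terms tend to zero uniformly. By \eqref{perm} below, its conditional variance tends in probability to $v_\delta=c^TV^{-1}c\int_\delta^1\ph^2>0$. By the Berry--Esseen theorem, its conditional distribution function tends uniformly, in probability, to that of $\CN(0,v_\delta)$.

Among intervals of given length, the centered one has the largest Gaussian measure. The upper limit is therefore at most the $\CN(0,v_\delta)$ measure of $[-x'\ip{\ph}{J},x'\ip{\ph}{J}]$. Let $\delta\to0$, use $I(\ph)\le I^*$, and then let $\eta\to0$ and $x'\to x$. This proves the claim.

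{\bf Step 2.} Suppose that $D_n$ resists $\lfloor\eps n\rfloor$ outliers, and let $\ph$ be a limit score. Apply Theorem~\ref{th:finite} at the points $u_n$. The case $b=0$ shows that the constants $\kappa_n$ are bounded, so we may assume $\kappa_n\to\kappa$. For each $b$ the right side of \eqref{key} converges, by \eqref{design}, and Fatou's lemma applies to the left side. Hence $\ph\in\CC_\eps$ and $I^*\le I_\eps$. This proves \eqref{conc}.

If the lower limit of the risk is finite, then $\hat t$ is tight along a subsequence realizing it. Apply \eqref{conc} with $c$ equal to each column of $V^{1/2}$, integrate the tail bounds and sum. This gives the bound $p/I_\eps$.

{\bf Step 3.} We construct the criterion. Choose $\ph\in\CC_\eps$ with $I(\ph)>I$, and let $\kappa$ be its constant. Replacing $\ph$ by $\ph\wedge A$, with $A\ge\kappa\vee\ph(\eps)$, lowers the left side of \eqref{key} at least as much as the right side. So we may assume that $\ph$ is bounded. Put $\bar\ph=\ph\vee\kappa$ and
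$$
B=\ip{\ph}{Q}-\int_0^\eps\bar\ph Q,\qquad
\Lambda(g)=\inf_{s\ge0}\Big\{sB+\kappa\max_{\eps\le z\le1}\int_\eps^z(g-sQ)\Big\}.
$$
For small $b\ne0$ the maximum in \eqref{key} is zero, because $h_b$ is bounded on $[\eps,1]$ and $\int_\eps^zQ\ge(z-\eps)\int_\eps^1Q$. Hence $B\ge\int_0^\eps\bar\ph h_b>0$. Applying \eqref{key} to $b/s$ and multiplying by $s$ gives
\begin{equation}\label{Lambda}
\Lambda(h_b)\ge\int_0^\eps\bar\ph h_b\quad\text{for all }b .
\end{equation}
For a small $\eta\in(0,1)$, define
\begin{equation}\label{optimal}
\begin{gathered}
N(r)=\int_0^\eps\bar\ph\,r\dn+(1-\eta)\Lambda(r\dn),\\
D_n(r)=\max\{\ip{\ph}{r\dn},N(r)\}+\sqrt\eta\int_0^1r\dn .
\end{gathered}
\end{equation}
The weight $w_z=\bar\ph1_{(0,\eps)}+(1-\eta)\kappa1_{[\eps,z)}$ is nonincreasing, and
$$
N(r)=\inf_{s\ge0}\ \max_{\eps\le z\le1}\Big\{\ip{w_z}{r\dn}+(1-\eta)s\Big(B-\kappa\int_\eps^zQ\Big)\Big\}.
$$
For $w\in\CM$, the function $r\mapsto\ip{w}{r\dn}$ is a nonnegative combination of the norms
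\begin{equation}\label{topk}
T_k(r)=\sum_{j\le k}r\dn_j=\min_{c\ge0}\Big\{kc+\sum_i(|r_i|-c)_+\Big\},
\end{equation}
where the minimum is attained at $c=r\dn_k$. The maximum over $z$ is thus jointly convex and positively homogeneous in $(r,s)$. Hence $D_n$ is a symmetric norm with concomitant scale $s$. Taking $s=0$ gives $D_n(r)\le K\int r\dn$ for a constant $K$.

The expression in braces defining $N$ is convex in $z$ between consecutive multiples of $1/n$. Only these multiples and $z=\eps$ are needed in the maximum. By \eqref{topk}, the estimator solves a linear program of polynomial size.

{\bf Step 4.} We prove \eqref{bias}. Let $v$ have at most $\eps n$ nonzero coordinates, and let $d=\X b$. Regard both as step functions, and choose a set $E$ of measure $\eps$ containing the support of $v$. The Hardy--Littlewood rearrangement inequality and the triangle inequality give
\begin{align}
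\ip{w_z}{(v+d)\dn}&\ge\int_0^\eps\bar\ph\,\big((v+d)1_E\big)\dn+(1-\eta)\kappa\int_0^{z-\eps}(d1_{E^c})\dn\nonumber\\
&\ge\int_0^\eps\bar\ph\,v\dn-\int_0^\eps\bar\ph\,d\dn+(1-\eta)\kappa\int_\eps^zd\dn .\label{HL}
\end{align}
We have $N(v)=\int_0^\eps\bar\ph v\dn\ge\ip{\ph}{v\dn}$, and $\Lambda$ is $\kappa$-Lipschitz on $L^1$. By \eqref{HL}, \eqref{Lambda} and \eqref{design},
$$
N(v+d)-N(v)\ge(1-\eta)\Lambda(d\dn)-\int_0^\eps\bar\ph\,d\dn\ge-(C_1\eta+o(1))|b|,
$$
uniformly in $v$ and $b$, with $C_1$ independent of $\eta$. Since $\eps<\eps_1$, compactness of the unit sphere gives $c_1>0$ such that
$$
\int(v+d)\dn-\int v\dn\ge\int_\eps^1d\dn-\int_0^\eps d\dn\ge(c_1-o(1))|b| .
$$
For small $\eta$ we have $c_1\sqrt\eta>C_1\eta$. So there is $c_2>0$ such that, for large $n$,
\begin{equation}\label{margin}
D_n(v+\X b)\ge D_n(v)+c_2|b| .
\end{equation}
Let $y'=y+v$, $r=y-\X\beta$ and $b=\beta-\hat\beta(y')$. Minimality gives $D_n(r+v+\X b)\le D_n(r+v)$. With \eqref{margin} and the triangle inequality, $c_2|b|\le2D_n(r)$. This is \eqref{bias}.

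{\bf Step 5.} Taking $s=1$ shows that $\Lambda(Q)\le B$. At the profile $Q$, the second term of the maximum in \eqref{optimal} is therefore at most $\ip{\ph}{Q}-\eta B$. By \eqref{order}, with probability tending to one the first term is strictly larger at $e$. On that event $\hat\ph_n$ is the average of $(\ph+\sqrt\eta)/D_n(e)$ over cells of length $1/n$. These scores are bounded and converge in $L^2$ to a positive multiple of $\ph+\sqrt\eta$. Theorem~\ref{th:rank} and the normal approximation of Step~1, now with $\delta=0$, give the stated limit with $I'=I(\ph+\sqrt\eta)$. This exceeds $I$ for small $\eta$. $\blacksquare$

\subsection{Proof of Corollary~\ref{cor}}

By Step~1 of Section~\ref{ap:main}, there is a limit score $\ph_1$ under $f_1$ whose information is arbitrarily close to $I_{f_1}$. Apply the same step under $f_2$ along the subsequence that defines $\ph_1$. This gives a limit score $\ph_2$ whose information is arbitrarily close to $I_{f_2}$.

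For regular $r$ and $r'$, \eqref{support} gives $\ip{\ph_r}{(r')\dn}\ip{\ph_{r'}}{r\dn}\le1$. In the limit,
$$\ip{\ph_1}{Q_2}\ip{\ph_2}{Q_1}\le\ip{\ph_1}{Q_1}\ip{\ph_2}{Q_2}.$$
This inequality is homogeneous in each $\ph_k$, and $\ph_k/\|\ph_k\|$ is arbitrarily close to $J_k/\|J_k\|$. So it holds with $J_k$ in place of $\ph_k$.

Put $q_k=2f_k\circ Q_k$. Then $Q_k(z)=\int_z^11/q_k$, so \eqref{J} and Fubini's theorem give $\ip{J_k}{Q_l}=\int_0^1q_k/q_l$. We obtain $\int(q_1/q_2)\int(q_2/q_1)\le1$. By the equality case of the Cauchy--Schwarz inequality, $q_1/q_2$ is constant. Hence $Q_1$ and $Q_2$ are proportional. $\blacksquare$

\subsection{Proof of Theorem~\ref{th:berhu}}

The function $P(\beta)=\min_\tau P^{adb}(\beta,\tau)$ is a seminorm. Comparison with $\beta=0$ gives $D_n(y'-\X\hat\beta)\le D_n(y')$. The first claim then follows from \eqref{margin} as before.

For the second claim write $\beta=\beta^*+t/\sqrt n$. Let $t^0$ and $\beta^0$ be obtained from $t$ and $\beta$ by setting to zero the coordinates outside $\CA$. Since ${\cal B}_L(x)\ge|x|$,
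$$P(\beta)\ge P(\beta^0)+\sum_{j\notin\CA}\hat w_j|\beta_j| .$$
On vectors supported in $\CA$, the Lipschitz constant of $P$ is $O_P(1)$, as the choice $\tau=|\beta|$ shows. The penalty term thus varies by $o_P(1)$ on bounded sets of $t^0$. By \eqref{expansion} and \cite{HP93}, the minimizers over the subspace $\{t=t^0\}$ have the stated normal limit.

By \eqref{expansion} and convexity, the loss is Lipschitz in $t$ on each ball, with constant $O_P(1)$. For $j\notin\CA$ we have $\lambda_n\hat w_j/\sqrt n\to\infty$ in probability. So, with probability tending to one, replacing $t\ne t^0$ by $t^0$ strictly lowers the objective throughout the ball. By convexity, the global minimizers are then the minimizers over the subspace. This proves the oracle properties.

For the last claim, the optimality conditions give a subgradient $\psi$ of $nD_n$ at the residual such that $X_j^T\psi\in\lambda_n\hat w_j\partial{\cal B}_L(\hat\beta_j/\hat\tau)$ for every penalized $j$. In each of the cases $\hat\beta_j=0$, $0<|\hat\beta_j|\le L\hat\tau$ and $|\hat\beta_j|>L\hat\tau$, this gives
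$$\hat w_j\hat\beta_j=L\hat\tau\,c_jX_j^T\psi/\lambda_n .$$
Since $nD_n(r)\le K\sqrt n|r|$, we have $|\psi|\le K\sqrt n$. As in \cite{LZ12}, subtract two of these equations and apply the Cauchy--Schwarz inequality. For Huber's loss, the norm $\inf_s{\cal L}_{\cal H}(r,s)$ is at most $\inf_s(ns+|r|^2/s)=2\sqrt n|r|$, so $K=2$ is valid. $\blacksquare$

\subsection{Proof of Theorem~\ref{th:gauss}}

{\bf Step 1.} We identify the cone. In both models $H\circ Q$ is one of the functions $h_b$, and for it the maximum in \eqref{key} is zero. So every $\ph\in\CC_\eps$ satisfies $\ip{\ph}{g}\ge0$. Conversely, let $\ph\in\CM$ satisfy this inequality and take $\kappa=\ph(\eps)$. Then \eqref{key} reads
\begin{equation}\label{reduced}
\int_0^\eps\ph h\le\int_\eps^1\ph Q+\kappa\max_z\int_\eps^z(h-Q).
\end{equation}

In Model~1, $h$ is a constant and the maximum equals $(1-\eps)(h-\mu)_+$. Then \eqref{reduced} follows from $\mu\int_0^\eps\ph\le\int_\eps^1\ph Q\le\kappa(1-\eps)\mu$.

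In Model~2 it suffices, by the second mean value theorem, to prove $\int_0^\eps\ph h\le\int_\eps^1\ph h$. Rescale $h\ne0$ so that $h(\eps)=Q(\eps)$. The inequality follows from $\ip{\ph}{g}\ge0$ once we show that
\begin{equation}\label{cross}
h\le Q\ \text{ on }(0,\eps),\qquad h\ge Q\ \text{ on }(\eps,1).
\end{equation}
Here $h$ is the decreasing quantile function of the absolute value of a $\CN(\alpha,\nu^2)$ variable. The cases $\alpha=0$ and $\nu=0$ are immediate. Otherwise the logarithm of the ratio of its density to that of $|e_1|$ is an affine function of $x^2$ plus $\log\cosh(\alpha x/\nu^2)$. This is strictly concave in $x^2$. The difference of the two distribution functions is therefore strictly decreasing, increasing and decreasing on three consecutive intervals, some possibly empty. It vanishes at $0$, at $Q(\eps)$ and at infinity. So it is nonpositive before $Q(\eps)$ and nonnegative afterwards, which is \eqref{cross}.

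{\bf Step 2.} In both models $\eps_1$ is the root of $\int_0^1g=0$; in Model~2 this uses \eqref{cross}. Thus $\eps_1=1/2$ in Model~1 and $Q(\eps_1)^2=2\log2$ in Model~2. At this value $\ip{\ph}{g}=\ip{\ph-\ph(\eps)}{g}\le0$, with equality only for constant $\ph$. So $I_{\eps_1}=2/\pi$.

The cone $\CC_\eps$ is closed, so $I_\eps=1$ if and only if $\ip{Q}{g}\ge0$. In Model~2 this reads $\int_0^\eps Q^2\le1/2$. In Model~1 it reads
$$\int_0^\eps Q\le(1-\eps)\frac{\int_\eps^1Q^2}{\int_\eps^1Q},$$
where the left side increases from zero and the right side decreases to zero. This gives the unique root $\eps_0$.

{\bf Step 3.} Let $\eps_0<\eps<\eps_1$. The supremum \eqref{frontier} is attained at the projection $\ph\ne0$ of $Q$ on $\CC_\eps$, and it equals $\|\ph\|^2=\ip{\ph}{Q}$. Since $\int g>0$, Slater's condition holds. So $\ph$ is the projection of $Q+\lambda g$ on $\CM$ for a multiplier $\lambda>0$, and $\ip{\ph}{g}=0$.

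In the variable $x=Q(z)$, the function $Q+\lambda g$ equals $(1+\lambda)x$ before $Q(\eps)$ and then jumps down to $x-\lambda H(x)$. Its monotone projection replaces it by a constant $c$ on an interval around the jump. This interval extends to infinity if the second piece is nonincreasing. We obtain \eqref{score}. We have $c>0$, since otherwise $\ip{\ph}{g}<0$. The nonnegativity constraint is thus inactive, and the projection preserves the mean.

{\bf Step 4.} We check the two fully efficient criteria given after Table~\ref{tab}. The argument of \eqref{HL} gives \eqref{margin} for both. For \eqref{two} the margin is $k(1-\eps)-\int_0^\eps Q>0$. For the normal scores in Model~2 the margin is positive by $\ip{Q}{g}>0$, \eqref{cross} and \eqref{design}. The upper bound on $k$ makes the second weight in \eqref{two} nonincreasing, and makes the first term strictly larger at the profile $Q$. In both cases, therefore, $\|\hat\ph_n-e\dn\|\to0$ in probability. Then $a\to1$, and the computation \eqref{Z2} gives $Z=n^{-1/2}\sum_i\x_ie_i+o_P(1)$. By Theorem~\ref{th:rank}, the estimator is asymptotically equivalent to least squares. $\blacksquare$

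\subsection{Technical lemmas}\label{ap:tech}

We use the notation of Section~\ref{ap:rank} and two elementary facts. First, $e\dn_j=Q(\zeta_j)$, where $\zeta_1<\dots<\zeta_n$ are uniform order statistics. For every $G\in L^2(0,1)$, the step function $(G(\zeta_j))_j$ tends to $G$ in $L^2$, in probability. This is clear for $G$ continuous on $[0,1]$. It extends by density, since the expected squared norm of the step function is $\|G\|^2$. In particular
\begin{equation}\label{order}
\|e\dn-Q\|+\|\ell(e\dn)-J\|=o_P(1).
\end{equation}
Second, for a uniform permutation $R$ and real numbers $\alpha_i$ and $c_j$,
\begin{equation}\label{perm}
\Exp\sum_i\alpha_ic_{R_i}=\frac1n\sum_i\alpha_i\sum_jc_j,\qquad
\operatorname{Var}\sum_i\alpha_ic_{R_i}\le\frac1{n-1}\sum_i\alpha_i^2\sum_jc_j^2 .
\end{equation}
In both lemmas $t$ is fixed, $d=\X t/\sqrt n$ and $q=t^TVt$. Thus $\max_i|d_i|\to0$ and $|d|^2\to q$.

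\begin{lemma}\label{lem:shift}
The law of $e-d$ is contiguous to that of $e$. On a common probability space there are $\tilde e$ distributed as $e$ and $e'$ distributed as $e-d$ such that $\Pb[|e_i'|=|\tilde e_i|\text{ for all }i]\to1$ and
$$Z(e')=Z(\tilde e)-a(\tilde e)Vt+o_P(S(\tilde e)).$$
\end{lemma}

{\bf Proof.} Under {\bf(N2)}, local asymptotic normality \cite[Chapter VI]{HS67} states that
$$
\log\prod_i\frac{f(e_i+d_i)}{f(e_i)}=-\sum_id_i\ell(e_i)-\frac{qI_f}2+o_P(1)\longrightarrow_d\CN(-qI_f/2,\,qI_f).
$$
Contiguity follows. We also have $\max_i|d_i\ell(e_i)|=o_P(1)$ and $\sum_id_i^2\ell(e_i)^2=qI_f+o_P(1)$. Hence
$$\prod_i\frac{\exp(-d_i\ell(e_i))}{\cosh(d_i\ell(e_i))}$$
has the same logarithmic expansion. Since $\ell$ is odd, this product is a likelihood ratio. It leaves the law of the $|e_i|$ unchanged and gives the signs, conditionally independent, the means $-m_i$, where $m_i=\tanh(d_i\ell(|e_i|))$.

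Both likelihood ratios have mean one and converge in law to a variable of mean one. So they are uniformly integrable, and their difference tends to zero in $L^1$. The two laws are thus at total variation distance $o(1)$, and it suffices to construct $e'$ with the second one.

Given common absolute values, couple the signs independently over $i$, so that they differ with probability $|m_i|/2$. Write $\ph_j$, $S$ and $a$ for the common values of the score, its norm and its product with $J$. By \eqref{perm},
$$\Sigma:=\frac1n\sum_i|\x_i|^2\ph_{R_i}^2=O_P(S^2).$$
Given the absolute values, the total variance of $Z(e')-Z(\tilde e)$ is at most $2\Sigma\max_i|m_i|=o_P(S^2)$. Its conditional mean is $-n^{-1/2}\sum_i\x_i\ph_{R_i}m_i$. Since $\sum_i(m_i-d_i\ell(|\tilde e_i|))^2=o_P(1)$, the Cauchy--Schwarz inequality shows that this mean equals
$$
-\sum_i\alpha_i\,\ph_{R_i}\ell(\tilde e\dn_{R_i})+o_P(S),\qquad \alpha_i=\x_i\x_i^Tt/n .
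$$
Here $\sum_i\alpha_i\to Vt$, $\sum_i|\alpha_i|$ is bounded and $\max_i|\alpha_i|\to0$.

Split $\ell$ according to whether $|\ell|\le A$, and condition on $\tilde e\dn$. By \eqref{perm}, the bounded part of the sum has variance $o(A^2S^2)$. The other part has expected norm at most $O(S)\,\|(\ell1_{|\ell|>A})(\tilde e\dn)\|$. Letting $n\to\infty$ and then $A\to\infty$ shows that the sum equals $Vt\,\ip{\ph}{\ell(\tilde e\dn)}+o_P(S)$. By \eqref{order} this is $aVt+o_P(S)$. $\blacksquare$

\begin{lemma}\label{lem:lower}
If $S=O_P(1)$, then $U(e,t)\ge U_0(e,t)-o_P(1)$.
\end{lemma}

{\bf Proof.} Let $\ph_1,\dots,\ph_n$ be the values of $\hat\ph_n$, and put $\ph_{n+1}=0$. With $T_k$ as in \eqref{topk}, convexity gives
$$
B_k:=T_k(e-d)-T_k(e)+\sum_{R_i\le k}d_i\sign(e_i)\ge0 .
$$
By \eqref{support} and summation by parts,
\begin{equation}\label{frozen}
U(e,t)+t^TZ\ge\sum_k(\ph_k-\ph_{k+1})B_k .
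\end{equation}

We bound $B_k$ from below, uniformly in $k$. Let $F$ be the distribution function of $e_1$. Its density is uniformly continuous, since $f'$ is integrable. Put $W(x,\theta)=\sum_id_i(1_{e_i-\theta d_i\le x}-F(x))$. We use the asymptotic equicontinuity and linearity of weighted empirical processes \cite[Sections 2.2 and 2.3]{Kou02}. They state that, when $|d|$ is bounded, $\max_i|d_i|\to0$ and $f$ is positive and uniformly continuous,
$$
\sup_{|x-x'|\le\gamma_n}\big|W(x,\theta)-W(x',0)-\theta f(x)|d|^2\big|=o_P(1)
$$
for each $\theta$ and each sequence $\gamma_n\to0$. We take $\gamma_n=\max_i|d_i|$.

For $c\ge0$, the convex function $\theta\mapsto\sum_i(|e_i-\theta d_i|-c)_+$ has derivative $W(c,\theta)+W(-c,\theta)$ almost everywhere. This expression is monotone in $\theta$, so its integral over $[0,1]$ lies between its left and right Riemann sums on any fixed grid. Hence
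\begin{equation}\label{hinge}
\sum_i\big[(|e_i-d_i|-c)_+-(|e_i|-c)_+\big]=W(c',0)+W(-c',0)+qf(c')+o_P(1),
\end{equation}
uniformly over $c,c'\ge0$ with $|c-c'|\le\gamma_n$.

Take $c=(e-d)\dn_k$ and $c'=e\dn_k$. By \eqref{topk}, the left side of \eqref{hinge} is at most $T_k(e-d)-T_k(e)$. Moreover $W(c',0)+W(-c',0)$ differs from $-\sum_{R_i\le k}d_i\sign(e_i)$ by at most $\gamma_n$. Finally $f\circ Q$ extends continuously to $[0,1]$. Therefore
$$B_k\ge q\,f(Q(k/n))-o_P(1)\quad\text{uniformly in }k .$$

Fix $\delta\in(0,1)$ and keep only the terms $k\ge\delta n$ in \eqref{frozen}. Their coefficients sum to $\ph_{\lceil\delta n\rceil}\le S/\sqrt\delta=O_P(1)$. By \eqref{J},
\begin{align*}
U(e,t)+t^TZ&\ge\frac q2\ip{\hat\ph_n\wedge\ph_{\lceil\delta n\rceil}}{J}-o_P(1)\\
&\ge\frac q2\big(a-S\,\|J1_{(0,\delta)}\|\big)-o_P(1).
\end{align*}
Since $S$ is tight and $\delta$ is arbitrary, the lemma follows. $\blacksquare$

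\end{document}
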